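# EXACT RATES FOR HIGH-ORDER PROXIMAL-POINT METHODS WITH AND WITHOUT AUXILIARY SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's $p$th-order proximal-point method with segment search converges as $O(k^{-(3p+1)/2})$. We give a new rule for its coefficients, under which the error bound equals the lower complexity bound at every iteration $k$. This exact rate is asymptotic to $p^pHR_0^{p+1}k^{-(3p+1)/2}$, where $H$ is the regularization parameter and $R_0$ is the initial distance to a solution. We also find its exact dependence on the relative tolerance $\beta\in[0,1)$ of the proximal step. A second version of the method bounds a weighted sum of all residuals and converges as $o(k^{-(3p+1)/2})$. The search can be replaced by one proximal step, at the cost of fewer than twice as many iterations asymptotically, and we show that this cost is exact as $\beta\to1$. Applications include a second-order scheme with rate $o(k^{-5})$ and the exact order of complexity for the ball oracle.

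**Key words.** convex optimization, proximal-point operator, tensor methods, exact lower complexity bounds, optimal methods

**AMS subject classification.** 90C25

## 1. Introduction

**Motivation.** This paper concerns the upper level of the bilevel framework of [16, 17]. There, a differentiable convex function $f$ is minimized by means of the operator

$$\operatorname{prox}^p_{f/H}(y)=\arg\min_x\Big\{f(x)+\tfrac{H}{p+1}\|x-y\|^{p+1}\Big\}.$$

Its value may be replaced by any point of the set

$$\mathcal A_H^p(y,\beta)=\big\{T:\ \|\nabla f(T)+H\|T-y\|^{p-1}(T-y)\|\le\beta\|\nabla f(T)\|\big\}.$$

Write

$$F_k=f(x_k)-f^*,\qquad R_0=\|x_0-x^*\|,\qquad \nu=\tfrac{3p+1}{2},\qquad q=\tfrac{2}{p+1}.$$

Nesterov's main result [17, Theorem 3.7] is a method for which

$$F_k\le\frac{4^pHR_0^{p+1}}{1-\beta}\Big[1+\frac{2(k-1)}{p+1}\Big]^{-\nu},\qquad \beta\le\frac{3}{3p+2}.\tag{1.1}$$

As in the scheme of Monteiro and Svaiter [13], each iteration includes a bisection.

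Carmon et al. [6] and Kovalev and Gasnikov [11] later removed the bisection. Dorn [8] also removed the logarithmic factor from the total cost of the second-order implementation. His upper-level scheme has error at most $[2(p+1)]^{p+1}2^{p-2}HR_0^{p+1}k^{-\nu}$ when $k$ and $R_0$ are known in advance [8, Lemma 2.2]. Lower bounds show that the exponent $\nu$ cannot be increased [1, 2].

These results describe the worst error at one prescribed iteration, up to a factor depending on $p$. Much more is known for $p=1$. The second method of Güler [9] is exactly optimal [4, 10]. Other accelerated methods satisfy $\sum_k kF_k<\infty$ and $F_k=o(k^{-2})$ [3, 7]. We know of no result of either kind for $p>1$, where the effective step size depends on the answer of the oracle.

We prove both for all $p\ge1$ and $\beta\in[0,1)$. The tolerance enters through an explicit constant $H_\beta$, equal to $H/(1-\beta)$ for $\beta\le 1/p$. The first version of our method satisfies

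$$F_k\le\frac{H_\beta R_0^{p+1}}{c_k^{(p+1)/2}}\le\frac{p^pH_\beta R_0^{p+1}}{k^{\nu}},\qquad c_0=0,\quad c_{k+1}=\min_{0<\tau<1}\frac{c_k+\tau^{q-2}}{(1-\tau)^q}.\tag{1.2}$$

In large dimension, *no deterministic method improves the first bound in (1.2), for any $k$*. The second version satisfies

$$\sum_{k=1}^\infty\frac1k\big(k^\nu F_k\big)^{q}\le\big(\nu^pH_\beta R_0^{p+1}\big)^{q},\tag{1.3}$$

again with the best possible constant. If the search is done by bisection, $H_\beta$ is multiplied in both bounds by a factor arbitrarily close to one.

Inequality (1.3) does not follow from any estimate $F_k=O(k^{-\nu})$. It gives $F_k=o(k^{-\nu})$, and it shows that for every $N$ some iterate $k\le N$ improves on the order of (1.1) by a factor $(\ln N)^{(p+1)/2}$.

With a single proximal step per iteration, the last bound in (1.2) and the bound (1.3) hold with $H_\beta$ replaced by $\gamma_p^{-\nu}H_\beta$, where

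$$\gamma_p=\frac1\nu\Big[\frac{(p+1)^3}{2}\Big]^{\frac{p+1}{3p+1}}\in\big(\tfrac12,1\big].\tag{1.4}$$

For example, $\gamma_3=4/5$. The table lists the asymptotic coefficient of $HR_0^{p+1}k^{-\nu}$ for exact proximal points.

| Result | Work per iteration | $p=2$ | $p=3$ |
|---|---|---|---|
| [17, Theorem 2.1] | exact search | 16.5 | 256 |
| [17, Theorem 3.7] | bisection | 66.1 | 2048 |
| [8, Lemma 2.2] (allows a residual of $1/2$) | one step | 216 | 8192 |
| Corollary 2.3 and the lower bound | search | 4 | 27 |
| Theorem 3.2 | one step | 6.5 | 82.4 |

We take the estimating functions and the segment search from [17]. Our coefficients are Polyak steps [18], so they use function values. Level steps were combined with fixed extrapolation in Lan's accelerated level methods [12]. The new element is a choice of level that loses nothing against knowing $f^*$. The lower bounds use resisting oracles in the sense of Nemirovski and Yudin [14].

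**Contents.** Section 2 presents the new rule and proves (1.2) and (1.3) for the exact search. Section 3 treats inexact proximal points, first with bisection and then without search. Section 4 contains the lower bounds. Section 5 applies the results to tensor methods, second-order methods, and the ball oracle. Two numerical lemmas are proved in section 6.

**Notation and generalities.** The function $f$ is convex and differentiable on a Euclidean space $\mathbb E$ and has a minimizer $x^*$. The upper bounds of sections 2 and 3 hold equally in a Hilbert space. We write $(t)_+=\max\{t,0\}$ and

$$\ell_T(x)=f(T)+\langle\nabla f(T),x-T\rangle .$$

Outside section 5, the order $p\ge1$ can be any real number. We set

$$s=3-q,\qquad \chi(u)=p^{1-s}u^s,\qquad \kappa=(p+1)^2p^{1-s}.$$

Note that $0<q\le1$, $\ pq=2-q=s-1$, and $\nu q=s$.

## 2. Proximal-point methods with exact search

Our methods are defined by *target functions* $\Phi_k(\phi)$, whose argument is a trial value of $f^*$. Each $\Phi_k$ is finite and concave for $\phi<f(x_k)$. It is extended to $\phi=f(x_k)$ by its limit, which may be $-\infty$. We always take $\Phi_0\equiv0$.

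> **General scheme (2.1)**
>
> **Initialization.** Choose $x_0$. Set $v_0=x_0$ and $A_0=0$.
>
> **Iteration $k\ge0$.**
>
> 1. Obtain a point $x_{k+1}$ with $f(x_{k+1})\le f(x_k)$ and an affine function $\ell_k\le f$ with gradient $g_k$.
> 2. With $Q_k(\phi)=(\ell_k(v_k)-\phi)_+^2/\|g_k\|^2$, find
> $$\phi_k\in\arg\min_{\phi\le f(x_{k+1})}\{Q_k(\phi)-2A_k\phi-\Phi_{k+1}(\phi)\}.$$
> 3. Set $a_{k+1}=(\ell_k(v_k)-\phi_k)_+/\|g_k\|^2$, $\ A_{k+1}=A_k+a_{k+1}$, and $v_{k+1}=v_k-a_{k+1}g_k$.

Step 2 is a univariate convex problem and needs no oracle calls. It has a solution because $Q_k$ grows quadratically as $\phi\to-\infty$.

In every version of step 1 below, $g_k=0$ implies that $x_{k+1}$ is optimal. We then keep this point forever, and our error bounds remain valid. So we assume $g_k\ne0$.

**Lemma 2.1.** *Suppose that for all $k\ge0$*

$$\Phi_{k+1}(\phi)-\Phi_k(\phi)\le Q_k(\phi),\qquad \phi<f(x_{k+1}).\tag{2.2}$$

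*Then $\Phi_k(f^*)+\|v_k-x^*\|^2\le R_0^2$ for all $k\ge0$.*

*Proof.* Let $\psi_k(x)=\frac12\|x-x_0\|^2+\sum_{i<k}a_{i+1}\ell_i(x)$. Its minimizer is $v_k$, and its minimal values satisfy

$$\psi_{k+1}^*=\psi_k^*+a_{k+1}\ell_k(v_k)-\tfrac12a_{k+1}^2\|g_k\|^2 .$$

Put $P_k(\phi)=2(\psi_k^*-A_k\phi)$. We show by induction that $P_k(\phi)\ge\Phi_k(\phi)$ for all $\phi\le f(x_k)$. Both sides vanish for $k=0$.

By the induction hypothesis and (2.2), the convex function $P_k+Q_k-\Phi_{k+1}$ is nonnegative for $\phi\le f(x_{k+1})$. By step 2, it is minimal at $\phi_k$. The difference

$$P_{k+1}(\phi)-P_k(\phi)=2a_{k+1}(\ell_k(v_k)-\phi)-a_{k+1}^2\|g_k\|^2$$

is the tangent of the differentiable function $Q_k$ at $\phi_k$. Replacing $Q_k$ by this tangent preserves both the optimality condition and the value at $\phi_k$. Hence $P_{k+1}-\Phi_{k+1}\ge0$.

Finally, $\psi_k^*+\frac12\|v_k-x^*\|^2=\psi_k(x^*)\le\frac12R_0^2+A_kf^*$. This is the inequality $P_k(f^*)+\|v_k-x^*\|^2\le R_0^2$. □

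We call step 1 a *search step with constant $\bar H$* if

$$\min\{\ell_k(x_k),\ell_k(v_k)\}\ge f(x_{k+1})+\bar H^{-1/p}\|g_k\|^{\frac{p+1}{p}}.\tag{2.3}$$

Since $\ell_k\le f$, this implies $f(x_{k+1})\le f(x_k)$.

The exact segment search of [17] is such a step with $\bar H=H$. It finds a pair $(T,y)$ minimizing $f(T)+\frac H{p+1}\|T-y\|^{p+1}$ over $T\in\mathbb E$ and $y\in[x_k,v_k]$. Optimality in $T$ gives $\nabla f(T)=H\|y-T\|^{p-1}(y-T)$. Optimality in $y$ then says that $\ell_T$ is minimal on the segment at $y$. Thus (2.3) holds for $x_{k+1}=T$ and $\ell_k=\ell_T$.

Given nonnegative weights $b_k,w_k$ with $b_0=0$, we use the targets

$$\Phi_k(\phi)=\bar H^{-q}\Big[\sum_{j=1}^kw_j(f(x_j)-\phi)^q+b_k(f(x_k)-\phi)^q\Big].\tag{2.4}$$

They are concave because $q\le1$. Define

$$\mathcal T(b)=\min_{0<\tau<1}\frac{b+\tau^{q-2}}{(1-\tau)^q},\qquad b\ge0 .$$

**Theorem 2.2.** *Let scheme (2.1) use search steps with constant $\bar H$ and the targets (2.4), where $b_{k+1}+w_{k+1}\le\mathcal T(b_k)$. Then for all $k\ge1$*

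$$\sum_{j=1}^kw_jF_j^q+b_kF_k^q\le\bar H^qR_0^2 .\tag{2.5}$$

*Proof.* Dividing $f$ by $\bar H$, we may assume $\bar H=1$. Fix $\phi<f(x_{k+1})$ and put

$$F=f(x_k)-\phi,\qquad F_+=f(x_{k+1})-\phi,\qquad \delta=\|g_k\|^{\frac{p+1}p}.$$

Then $\|g_k\|^2=\delta^{2-q}$. By (2.3), both $F$ and $\ell_k(v_k)-\phi$ are at least $F_++\delta$. With $\tau=\delta/(F_++\delta)$, we get

$$b_kF^q+Q_k(\phi)\ge(F_++\delta)^q\,(b_k+\tau^{q-2})=\frac{b_k+\tau^{q-2}}{(1-\tau)^q}\,F_+^q\ge(b_{k+1}+w_{k+1})F_+^q .$$

This is (2.2), so Lemma 2.1 applies. □

**Corollary 2.3.** *The choice $w_k=0$, $b_k=c_k$ gives (1.2) with $\bar H$ in place of $H_\beta$, and $c_k^{-(p+1)/2}\sim p^pk^{-\nu}$. The choice*

$$b_k=\chi(\alpha k),\qquad w_k=\chi(\alpha k+1-\alpha)-\chi(\alpha k),\qquad \alpha=p/\nu,\tag{2.6}$$

*gives (1.3) with $\bar H$ in place of $H_\beta$. In this case $k^\nu F_k\to0$, and*

$$\min_{1\le k\le N}k^\nu F_k\le\frac{\nu^p\bar HR_0^{p+1}}{[\ln(N+1)]^{(p+1)/2}},\qquad N\ge1 .$$

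*Proof.* Write $c_k=\chi(u_k)$. By Lemma 6.1, $u_k\ge k$ and $u_k/k\to1$. The first claim follows from $\chi(k)^{-1/q}=p^pk^{-\nu}$.

The weights (2.6) are allowed by the same lemma, since $b_{k+1}+w_{k+1}=\chi(\alpha k+1)$. As $\chi$ is convex and $s(1-\alpha)=1$,

$$w_k\ge(1-\alpha)\chi'(\alpha k)=(k/\nu)^{s-1}.$$

Thus (2.5) yields (1.3). The residuals are nonincreasing, so

$$(k/2)^sF_k^q\le\sum_{j>k/2}j^{s-1}F_j^q\to0 .$$

The last claim follows from (1.3) and $\sum_{k\le N}1/k\ge\ln(N+1)$. □

*Remark 1.* These methods need neither $R_0$, nor $f^*$, nor the number of iterations. If $f^*$ is known, one can take $\phi_k=f^*$. The induction in Lemma 2.1 then works at the single point $\phi=f^*$, and one run satisfies all the inequalities (2.5) simultaneously.

## 3. Inexact proximal point computation

We first find the exact effect of the tolerance. Put $H_\beta=H/\sigma(\beta)$, where

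$$\sigma(\beta)=\begin{cases}1-\beta,&0\le\beta\le1/p,\\[4pt]\dfrac{p^p(1-\beta^2)^{(p+1)/2}}{(p+1)^{(p+1)/2}(p-1)^{(p-1)/2}},&1/p<\beta<1.\end{cases}$$

For $\beta\le1/p$, part (a) of the next lemma is contained in [17, Lemma 3.1].

**Lemma 3.1.** *Let $\beta\in[0,1)$ and $g=\nabla f(T)$.*

*(a) If $T\in\mathcal A_H^p(y,\beta)$, then $\ell_T(y)\ge f(T)+H_\beta^{-1/p}\|g\|^{(p+1)/p}$.*

*(b) There is a number $\Lambda=\Lambda(p,\beta)\ge0$ with the following property. If $g\ne0$, $e$ is a unit vector orthogonal to $g$, and*

$$T=y+(\|g\|/H_\beta)^{1/p}\big(\Lambda e-g/\|g\|\big),$$

*then $T\in\mathcal A_H^p(y,\beta)$. For $p>1$, we have $\Lambda\to\infty$ as $\beta\to1$.*

*Proof.* The case $g=0$ is trivial. By homogeneity, let $\|g\|=H=1$. Put $t=\|y-T\|^p$, and let $\theta$ be the angle between $g$ and $y-T$. The inclusion means that

$$1+t^2-2t\cos\theta\le\beta^2.\tag{3.1}$$

Hence $|t-1|\le\beta$ and

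$$\langle g,y-T\rangle=t^{1/p}\cos\theta\ge\tfrac12t^{1/p-1}(1-\beta^2+t^2).$$

The right-hand side decreases up to $t_0=[\frac{p-1}{p+1}(1-\beta^2)]^{1/2}$ and increases afterwards. Its minimum over $|t-1|\le\beta$ is therefore attained at $t_*=\max\{1-\beta,t_0\}$. We have $t_0>1-\beta$ exactly when $\beta>1/p$. In both cases the minimum equals $\sigma(\beta)^{1/p}$, which proves (a).

For (b), take $\Lambda=\tan\theta_*$, where $\cos\theta_*=(1-\beta^2+t_*^2)/(2t_*)$. The given point has $t=t_*$ and $\theta=\theta_*$, so (3.1) holds with equality. If $\beta>1/p$, then $\cos\theta_*=\frac p{p-1}t_0$, which tends to zero as $\beta\to1$. □

We now check that the bisection of [17], with a tighter stopping test, gives a search step with

$$\bar H=(1-\eta)^{-p}H_\beta$$

for any chosen $\eta\in(0,1)$. For $\tau\in[0,1]$, take a point $T\in\mathcal A_H^p(x_k+\tau(v_k-x_k),\beta)$ and call $\langle\nabla f(T),v_k-x_k\rangle$ its slope. If the slope is nonnegative at $\tau=0$, or nonpositive at $\tau=1$, then Lemma 3.1(a) gives (2.3) for $x_{k+1}=T$ and $\ell_k=\ell_T$.

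Otherwise, bisection maintains values $\tau_1<\tau_2$ whose points $T_1,T_2$ have slopes $s_1<0\le s_2$. Put $\omega=s_2/(s_2-s_1)$ and

$$\ell_k=\omega\ell_{T_1}+(1-\omega)\ell_{T_2},\qquad \bar\delta=H_\beta^{-1/p}\Big[\omega\|\nabla f(T_1)\|^{\frac{p+1}p}+(1-\omega)\|\nabla f(T_2)\|^{\frac{p+1}p}\Big].$$

Let $x_{k+1}$ be the better of $T_1$ and $T_2$. The function $\ell_k$ is constant on the segment. Evaluating it at $\tau_2$ and using Lemma 3.1(a), we see that its value is at least

$$f(x_{k+1})+\bar\delta-\omega|s_1|(\tau_2-\tau_1).$$

We stop when $\omega|s_1|(\tau_2-\tau_1)\le\eta\bar\delta$. Then (2.3) holds, because $\bar\delta\ge H_\beta^{-1/p}\|g_k\|^{(p+1)/p}$ by convexity.

Let $\underline g$ be the smaller of the two gradient norms. Since $\omega|s_1|\le\min\{|s_1|,s_2\}$, the test is passed after $i$ halvings whenever $2^{-i}\|v_k-x_k\|\le\eta(\underline g/H_\beta)^{1/p}$. So, as in [17], the bisection either stops or produces points with arbitrarily small residual.

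Next we remove the search. For $b\ge0$, let $\tau(b)\in(0,1]$ be the root of

$$(b+\kappa\tau^{q-2})(1-\tau)^q=b,\tag{3.2}$$

and put $\mathcal S(b)=b+\kappa\,\tau(b)^{q-2}$. The root is unique, since the left-hand side decreases from $+\infty$ to $0$.

> **Step 1 without search (3.3)**
>
> Set $y_k=x_k+\tau(b_k)(v_k-x_k)$ and compute $T_k\in\mathcal A_H^p(y_k,\beta)$.
>
> Take $\ell_k=\ell_{T_k}$, and let $x_{k+1}$ be the better of $x_k$ and $T_k$.

The coefficients $\tau(b_k)$ are fixed in advance. Define $\hat c_0=0$ and $\hat c_{k+1}=\mathcal S(\hat c_k)$.

**Theorem 3.2.** *Let $\beta\in[0,1)$. Let scheme (2.1) use step (3.3) and the targets (2.4), where $\bar H=H_\beta$ and $b_{k+1}+w_{k+1}\le\mathcal S(b_k)$. Then (2.5) holds. In particular, $w_k=0$ and $b_k=\hat c_k$ give*

$$F_k\le\frac{H_\beta R_0^{p+1}}{\hat c_k^{(p+1)/2}}\le\frac{p^pH_\beta R_0^{p+1}}{(\gamma_pk)^\nu},\tag{3.4}$$

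*and the ratio of these two bounds tends to one. The weights (2.6) multiplied by $\gamma_p^s$ give*

$$\sum_{k=1}^\infty\frac1k\big(k^\nu F_k\big)^q\le\big(\gamma_p^{-\nu}\nu^pH_\beta R_0^{p+1}\big)^q .\tag{3.5}$$

*Proof.* Let $H_\beta=1$, $b=b_k$, and $\tau=\tau(b)$. Define $F$, $F_+$, and $\delta$ as in Theorem 2.2, and put $D=F_+-(1-\tau)F$. By Lemma 3.1(a),

$$(1-\tau)f(x_k)+\tau\ell_k(v_k)\ge\ell_k(y_k)\ge f(x_{k+1})+\delta .$$

Therefore

$$\tau(\ell_k(v_k)-\phi)\ge\delta+D.\tag{3.6}$$

If $D\ge0$, the weighted inequality of arithmetic and geometric means gives

$$\delta+D\ge(p+1)(\delta/p)^{\frac p{p+1}}D^{\frac1{p+1}} .$$

So in all cases $Q_k(\phi)\ge\kappa\tau^{-2}(D)_+^q$. To obtain (2.2), it suffices to show that

$$bF^q+\kappa\tau^{-2}(D)_+^q\ge\mathcal S(b)F_+^q\qquad\text{for }F\ge F_+.\tag{3.7}$$

If $b=0$, then $\tau=1$ and (3.7) is an equality. Let $b>0$. On the interval $F_+\le F\le F_+/(1-\tau)$, the left-hand side is concave in $F$. By (3.2), it equals the right-hand side at both endpoints. For larger $F$ it equals $bF^q$ and increases. This proves (3.7), and hence (2.5).

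The remaining claims follow as in Corollary 2.3, using Lemma 6.2 and the identity $\gamma_p^s\chi(u)=\chi(\gamma_pu)$. □

## 4. Lower complexity bounds

We allow a much stronger oracle than segment search. In one *round*, the method chooses an affine subspace of dimension at most $d$. For every point $y$ of this subspace, it receives some $T\in\mathcal A_H^p(y,\beta)$ together with $f(T)$ and $\nabla f(T)$. After $k$ rounds it outputs an arbitrary point $x_k$.

An exact search or a complete bisection fits into one round with $d=1$. Step (3.3) has $d=0$. All methods in this section are deterministic, and we normalize $x_0=0$ and $H_\beta=1$.

For affine functions $m_0,m_1,\dots$ and $\lambda>0$, define

$$f_k(x)=\max\Big\{\sum_{i=0}^k\big(\pi_im_i(x)-\tfrac\lambda2\pi_i^2\big):\ \pi\ge0,\ \sum_{i=0}^k\pi_i\le1\Big\}.$$

This function is convex and differentiable. Its gradient is $\sum_i\pi_i\nabla m_i$, where $\pi$ is the unique maximizer.

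**Lemma 4.1.** *(a) We have $(\max_{i\le k}m_i-\lambda/2)_+\le f_k\le(\max_{i\le k}m_i)_+$.*

*(b) If $m_j(x)\le m_k(x)-\lambda$ for all $k<j\le N$, then $f_N$ and $f_k$ have the same value and gradient at $x$. If $m_k(x)>\lambda$, then $\sum_i\pi_i=1$ at $x$.*

*(c) Let $\nabla m_k=-Ge+z$, where $G>0$ and the unit vector $e$ is orthogonal to $z$ and to $\nabla m_0,\dots,\nabla m_{k-1}$. Then $T=\operatorname{prox}^p_{f_k/1}(y)$ satisfies*

$$m_k(T)\ge m_k(y)-G^{\frac{p+1}p}-\|z\|\,\|T-y\| .$$

*Proof.* Part (a) is immediate. The optimality conditions give $\pi_i=(m_i(x)-\xi)_+/\lambda$, where $\xi\ge0$ is the multiplier of the constraint $\sum_i\pi_i\le1$. Since $\pi_k\le1$, we have $\xi\ge m_k(x)-\lambda$. This implies (b).

For (c), let $t=\langle e,T-y\rangle$. Then $\|T-y\|^{p-1}t=\pi_kG\in[0,G]$, so $0\le t\le G^{1/p}$. □

The next theorem bounds the whole sequence of residuals on a single function.

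**Theorem 4.2.** *Let $E_0>\dots>E_N>0$, $\eta>0$, and $\dim\mathbb E\ge(d+3)N+2$. For every method there are a differentiable convex function and valid oracle answers such that*

$$F_k\ge E_k-\eta\quad(0\le k\le N),\qquad R_0^2\le\sum_{k=0}^{N-1}\frac{E_k^2}{(E_k-E_{k+1})^{2-q}}+\eta .$$

*Proof.* Fix a unit vector $e'$. Put $G_k=(E_k-E_{k+1})^{p/(p+1)}$ for $k<N$, and $G_N=1/\lambda$.

Suppose that the method has output $x_k$ and, if $k<N$, has chosen its next subspace. Take a unit vector $e_k$ orthogonal to $e'$, to $e_0,\dots,e_{k-1}$, to all outputs so far, and to all points of the subspaces chosen so far. The dimension allows this. Set

$$m_k(x)=E_k-k\lambda-G_k\langle e_k,x\rangle .$$

For $y$ in the new subspace, let $T^0=\operatorname{prox}^p_{f_k/1}(y)$. Answer with

$$T=T^0+\Lambda\|T^0-y\|e'$$

and with the value and gradient of $f_k$ at $T$. Since $f_k$ is constant along $e'$, Lemma 3.1(b) shows that this answer is valid for $f_k$. (If the gradient vanishes, then $T=y$, which is also valid.)

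By Lemma 4.1(c), $m_k(T)\ge E_{k+1}-k\lambda$. Every later vector $e_j$ is orthogonal to $T$, so $m_j(T)=E_j-j\lambda\le m_k(T)-\lambda$. By Lemma 4.1(b), all answers are therefore valid for $f=f_N$.

By Lemma 4.1(a), $f$ attains its minimal value $0$ at $x^*=\sum_{k=0}^N(E_k/G_k)e_k$. Moreover,

$$f(x_k)\ge m_k(x_k)-\lambda/2=E_k-(k+\tfrac12)\lambda .$$

It remains to choose $\lambda$ small. □

**Corollary 4.3.** *Let $b_{k+1}+w_{k+1}=\mathcal T(b_k)$ for all $k$. For every $N\ge1$, no method guarantees, in all dimensions, inequality (2.5) at $k=N$ with a constant $\bar H<H_\beta$. In particular, the first bound in (1.2) is exact. The constant in (1.3) cannot be decreased either.*

*Proof.* Let $\tau_k$ attain the minimum in $\mathcal T(b_k)$, and take $E_{k+1}=(1-\tau_k)E_k$. Then

$$\frac{E_k^2}{(E_k-E_{k+1})^{2-q}}=\tau_k^{q-2}E_k^q=(b_{k+1}+w_{k+1})E_{k+1}^q-b_kE_k^q .$$

These terms sum to $\sum_{k=1}^Nw_kE_k^q+b_NE_N^q$. Now let $\eta\to0$ in Theorem 4.2.

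For (1.3), take $E_k=(k+1)^{-\nu}$. The sum in Theorem 4.2 and the sum $\sum_{k=1}^N(k/\nu)^{s-1}E_k^q$ are both asymptotic to $\nu^{1-s}\ln N$. □

The scale of $\{E_k\}$ is arbitrary and $f^*=0$. Hence these lower bounds also apply to methods that know $f^*$ and a sharp bound on $R_0$.

We now show that the loss in Theorem 3.2 is unavoidable for a bound that covers all tolerances. Here the oracle uses its freedom of error to tilt the later affine pieces.

**Theorem 4.4.** *Let $p>1$, $N\ge1$, $\eta\in(0,1)$, and $\dim\mathbb E\ge3N+2$. There is $\beta_0<1$ such that, for every $\beta\in[\beta_0,1)$ and every method with $d=0$, some differentiable convex function and valid oracle answers give*

$$F_N\ge(1-\eta)\,\hat c_N^{-(p+1)/2}H_\beta R_0^{p+1}>0 .$$

*Proof.* Put $\tau_k=\tau(\hat c_k)$, so that $\tau_0=1$ and $\tau_k<1$ for $k\ge1$. Let $\underline E=\prod_{k=1}^{N-1}(1-\tau_k)$ and $0<\lambda<\underline E/(3N)$. We construct numbers $E_k$ and affine functions $\mu_k$, starting from $E_0=1$ and $\mu_0\equiv1$.

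*The answers.* Given the query $y_k$, choose orthonormal vectors $e_k,e_k'$ orthogonal to $y_0,\dots,y_k$ and to all earlier $e_i,e_i'$. Let $t_k=\mu_k(y_k)$.

1. If $t_k\ge\tau_k$, set $E_{k+1}=E_k$, $\ G_k=(p\tau_kE_k)^{p/(p+1)}$, and
$$m_k(x)=E_k(1+p\mu_k(x))-G_k\langle e_k,x\rangle-3k\lambda .$$
2. If $t_k<\tau_k$, set $E_{k+1}=(1-\tau_k)E_k$, $\ G_k=\lambda^{p/(p+1)}$, and
$$m_k(x)=E_k(1-\mu_k(x))-G_k\langle e_k,x\rangle-3k\lambda .$$

Case 1 occurs for $k=0$, so $\underline E\le E_k\le1$ for all $k$. Let

$$T_k^0=\operatorname{prox}^p_{f_k/1}(y_k),\qquad r_k=\|T_k^0-y_k\|,\qquad T_k=T_k^0+\Lambda r_ke_k' .$$

We answer with $T_k$ and the value and gradient of $f_k$ there. As before, this is valid for $f_k$.

Put $t_k'=t_k-\min\{(t_k)_+,\tau_k\}$. Define $\mu_{k+1}=\mu_k-\zeta_k\langle e_k',\cdot\rangle$, with $\zeta_k$ chosen so that $\mu_{k+1}(T_k)=t_k'$. We show below that $r_k>0$, so this choice is possible.

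Let $V(t)=\max\{1+pt,\,1-t\}\ge1$. Checking separately the ranges $t_k\ge\tau_k$, $\ 0\le t_k<\tau_k$, and $t_k<0$, we find

$$m_k(y_k)-G_k^{\frac{p+1}p}\ge E_{k+1}V(t_k')-(3k+1)\lambda .\tag{4.1}$$

*The tilts are small.* We claim that $\|\nabla\mu_k\|\le\lambda/(2p^2)$ for all $k$ if $\Lambda$ is large. Suppose this holds up to index $k$. Then $\|\nabla m_i\|\le2p$ for $i\le k$, and so $r_k\le2p$. Lemma 4.1(c) and (4.1) give

$$m_k(T_k)\ge E_{k+1}V(t_k')-(3k+2)\lambda>\lambda .\tag{4.2}$$

Thus $\sum_i\pi_i=1$ at $T_k$. The gradients of the functions $\mu_i$ are orthogonal to all $e_j$, so

$$r_k^{2p}=\|\nabla f_k(T_k)\|^2\ge\sum_i\pi_i^2G_i^2\ge\min_iG_i^2/N .$$

Hence $r_k\ge\underline r>0$, where $\underline r$ depends only on $p$, $N$, and $\lambda$. Also,

$$|\zeta_k|\Lambda r_k=|\mu_k(T_k^0)-t_k'|\le\tau_k+r_k\|\nabla\mu_k\|\le2 .$$

It follows that $\|\nabla\mu_{k+1}\|\le2N/(\Lambda\underline r)$. By Lemma 3.1(b), this proves the claim for all $\beta$ close enough to one.

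*The final function.* Choose a unit vector $e_N$ orthogonal to the output $x_N$, to all queries, and to all $e_i,e_i'$. Set

$$m_N(x)=E_N-3N\lambda-\lambda^{-1}\langle e_N,x\rangle,\qquad f=f_N .$$

For $j>k$ we have $\langle e_j,T_k\rangle=0$ and $\mu_j(T_k)=t_k'$. By (4.2),

$$m_j(T_k)\le E_jV(t_k')-3j\lambda\le m_k(T_k)-\lambda .$$

So all answers are valid for $f$.

Let $I$ be the set of indices for which case 1 occurred, and put

$$x^*=\lambda e_N+\sum_{k\in I}\frac{(p+1)E_k}{G_k}\,e_k .$$

Since $\mu_k(x^*)=1$, all pieces are nonpositive at $x^*$, and $f(x^*)=f^*=0$. By (3.2), the difference $\hat c_{k+1}E_{k+1}^q-\hat c_kE_k^q$ vanishes for $k\notin I$. For $k\in I$, it equals $\kappa\tau_k^{q-2}E_k^q=((p+1)E_k/G_k)^2$. Therefore

$$R_0^2=\hat c_NE_N^q+\lambda^2,\qquad F_N\ge E_N-(3N+1)\lambda .$$

As $E_N\ge\underline E$, the theorem follows by choosing first $\lambda$ and then $\beta_0$. □

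*Remark 2.* In Theorem 4.4 the value of $R_0$ depends on the run. The theorem therefore concerns bounds that hold for all $R_0$ at once, as (1.1) and (3.4) do. For fixed $\beta$ and $p>1$, we do not determine the best constant for $d=0$. It lies between those in (1.2) and (3.4), which asymptotically differ by the factor $\gamma_p$ in the number of calls.

## 5. Practical implementations

### 5.1. Tensor steps

Let $p\ge2$ be an integer, and let $D^pf$ be Lipschitz with constant $L$. Take $H=(p+1)L/p!$. Let $T$ minimize the Taylor polynomial of degree $p$ at $y$ plus $\frac H{p+1}\|\cdot-y\|^{p+1}$. This is a convex problem [15].

With $r=\|T-y\|$, Taylor's formula gives

$$\|\nabla f(T)+Hr^{p-1}(T-y)\|\le Lr^p/p! .$$

Hence $\|\nabla f(T)\|\ge pLr^p/p!$ and $T\in\mathcal A_H^p(y,1/p)$. By (3.5), one tensor step and two oracle calls per iteration ensure

$$\sum_{k=1}^\infty k^{s-1}F_k^q\le C_pL^qR_0^2 .\tag{5.1}$$

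Here and below, $C_p$ depends only on $p$. Up to this constant, (5.1) describes exactly which sequences of residuals can be forced on tensor methods.

**Theorem 5.1.** *Let $E_1\ge\dots\ge E_N>0$. Consider any deterministic method that uses derivatives up to order $p$ and outputs $x_k$ after $k$ calls. In sufficiently large dimension, there is a convex function with $L$-Lipschitz $p$th derivative such that*

$$F_k\ge E_k\quad(1\le k\le N),\qquad L^qR_0^2\le C_p\sum_{k=1}^Nk^{s-1}E_k^q .$$

*Proof.* We add chains of the standard type (compare [2, 15]), one for each $m\in\{1,2,4,\dots\}$ with $m\le N$. By scaling, let $x_0=0$ and $L=2^{p+1}(p+1)!$. For orthonormal vectors $e_{m,i}$, put

$$f(x)=\sum_m\sum_{i=1}^{2m}(z_{m,i-1}-z_{m,i})_+^{p+1},$$

where $z_{m,0}=[(2m)^pE_m]^{1/(p+1)}$ and $z_{m,i}=\langle e_{m,i},x\rangle$ for $i\ge1$. The difference operator has norm at most two, so $D^pf$ is $L$-Lipschitz.

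Choose $e_{m,i}$ orthogonal to the first $i$ queries and to the outputs $x_1,\dots,x_{i-1}$, counting missing queries and outputs as zero. At the $i$th query, all terms with index above $i$ vanish together with their derivatives up to order $p$. So the vectors can be chosen during the run.

For $m\le k<2m$ we have $z_{m,2m}=0$ at $x_k$. Jensen's inequality then gives $f(x_k)\ge E_m\ge E_k$. The function vanishes when $z_{m,i}=z_{m,0}$ for all $m$ and $i$. The shortest such point has squared norm

$$\sum_m(2m)^sE_m^q\le4^s\sum_m\ \sum_{m/2<k\le m}k^{s-1}E_k^q .\qquad\square$$

### 5.2. Second-order implementation for $p=3$

Let $\|D^4f\|\le M_4$, and suppose that the initial level set lies in the ball $B(x^*,D_*)$. Let $M_2$ bound the Hessian on this ball. Take $H=3M_4$ and $\beta=1/4$, so that $H_\beta=4M_4$.

Suppose that $y\in B(x^*,D_*)$ and $f(y)-f^*\ge\epsilon$. By [17, Theorem 5.5], a point of $\mathcal A_H^3(y,\beta)$ can then be found with one Hessian and $O(\ln\frac1\epsilon+\ln D_*+\ln M_4+\ln M_2)$ gradients. Our centers $y_k$ lie in this ball, because $f(x_k)\le f(x_0)$ and, by Lemma 2.1, $\|v_k-x^*\|\le R_0$.

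The two versions of Theorem 3.2 thus give second-order methods with one Hessian per iteration and, respectively,

$$F_k\le\frac{330\,M_4R_0^4}{k^5},\qquad\qquad \sum_{k=1}^\infty k^{3/2}F_k^{1/2}\le40\,M_4^{1/2}R_0^2 .$$

The second method converges as $o(k^{-5})$.

### 5.3. The limiting case $p=\infty$

Here a proximal step minimizes $f$ over a ball of radius $r$, and a search step minimizes it over $[x_k,v_k]+B(0,r)$. For $R_0\le R$, the upper bound of [6] is $O((R/r)^{2/3}\ln\frac1\epsilon)$ calls, and the lower bound of [5] is $\Omega((R/r)^{2/3})$. Scheme (2.1) closes this gap for deterministic methods.

**Theorem 5.2.** *Let $\tau\in(0,1)$.*

*(a) With search steps and suitable targets, $F_k\le(1-\tau)^kF_0$ for all $k\ge(\tau R_0/r)^2$.*

*(b) With one call per iteration and suitable targets, $F_k\le(1-\tau)^{k-(\tau R_0/r)^2}F_0$.*

*(c) Let $1\le N<(R/r)^2$. The best guarantee for $F_N/F_0$ after $N$ search steps, over all problems with $R_0\le R$, is exactly $(1-r\sqrt N/R)^N$.*

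*Proof.* The optimality conditions give (2.3) and (3.6) with the term $\delta=r\|g_k\|$. In (b), we use step (3.3) with the constant coefficient $\tau$. Take

$$\Phi_k(\phi)=r^2\Big[Kk+\mu\ln\frac{f(x_k)-\phi}{f(x_0)-\phi}\Big],\qquad K,\mu>0 .$$

This function is concave because $f(x_k)\le f(x_0)$. In the earlier notation,

$$\Phi_{k+1}-\Phi_k=r^2[K+\mu\ln(F_+/F)].$$

(a) Let $\mu=2(1-\tau)/\tau^3$. The convex function $t^{-2}-\mu\ln(1-t)$ is then minimal at $t=\tau$. Let $K$ be its minimal value. For $t=\delta/(F_++\delta)$, we have $F_+/F\le1-t$ and $Q_k\ge r^2/t^2$. Hence (2.2) holds. Lemma 2.1 gives

$$\mu\ln\frac{F_k}{(1-\tau)^kF_0}\le\frac{R_0^2}{r^2}-\frac k{\tau^2}.$$

(b) Choose $K$ and $\mu$ so that $K=\tau^{-2}=-\mu\ln(1-\tau)$. If $D\le0$, then $\Phi_{k+1}-\Phi_k\le0$. If $D>0$, then (3.6) gives $Q_k\ge r^2K$. So (2.2) holds, and Lemma 2.1 gives the claim.

(c) The upper bound is (a) with $\tau=r\sqrt N/R$. For the lower bound, take any larger $\tau<1$ and repeat the construction of Theorem 4.2 with $E_k=(1-\tau)^k$ and $G_k=\tau E_k/r$ for $k<N$. For a center $y$, answer with a minimizer $T$ of $f_k$ over $B(y,r)$ that lies in $y+\operatorname{span}\{e_0,\dots,e_k\}$. Then

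$$m_k(T)\ge m_k(y)-rG_k=E_{k+1}-k\lambda,$$

so the answers are valid for $f_N$ as before. We obtain

$$F_0\le1,\qquad F_N\ge(1-\tau)^N-(N+1)\lambda,\qquad R_0^2\le Nr^2/\tau^2+\lambda^2 .$$

For small $\lambda$, the last quantity is below $R^2$. Let $\lambda\to0$ and then $\tau\downarrow r\sqrt N/R$. □

Put $\rho=R/r$ and $\mathcal L=\ln(F_0/\epsilon)$, and suppose $1\le\mathcal L\le\rho^2$. Part (b) with $\tau=\frac12(\mathcal L/\rho^2)^{1/3}$ reaches accuracy $\epsilon$ in $O((\rho\mathcal L)^{2/3})$ calls. By part (c), any method needs either $N\ge\rho^2/4$ or $2N^{3/2}/\rho\ge\mathcal L$. In this range, the complexity of the ball oracle is therefore

$$\Theta\Big(\Big[\frac Rr\,\ln\frac{F_0}{\epsilon}\Big]^{2/3}\Big).$$

## 6. Appendix

This section gives the growth rates of the two recursions.

**Lemma 6.1.** *For $u\ge0$, we have $\mathcal T(\chi(u))\ge\chi(u+1)$. As $u\to\infty$, we have $\mathcal T(\chi(u))=\chi(u+1+O(1/u))$.*

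*Proof.* Let $\tau\in(0,1)$ and $t=\tau/p$. Convexity of the power $s$ gives

$$(u+1)^s\le(1-t)^{1-s}u^s+t^{1-s}\le(1-t)^{1-s}(u^s+t^{1-s}).$$

By Bernoulli's inequality, $(1-t)^{s-1}=(1-t)^{pq}\ge(1-\tau)^q$. Multiplying by $p^{1-s}$, we get

$$\chi(u+1)\le(1-\tau)^{-q}\big(\chi(u)+\tau^{q-2}\big).$$

For $\tau=p/u$, the right-hand side equals $\chi(u)\,(1+s/u+O(u^{-2}))$. □

**Lemma 6.2.** *We have $\frac12<\gamma_p\le1$, with equality only for $p=1$. For $u\ge0$, we have $\mathcal S(\chi(u))\ge\chi(u+\gamma_p)$. As $u\to\infty$, we have $\mathcal S(\chi(u))=\chi(u+\gamma_p+O(1/u))$.*

*Proof.* Write $\gamma=\gamma_p$. By (1.4),

$$\gamma^s=\frac{(p+1)^2\nu^{1-s}}s=\frac4{q^qs^s}.$$

The product $q^q(3-q)^{3-q}$ decreases strictly on $(0,1]$ and equals $4$ at $q=1$. Also $\gamma\ge4^{1/s}/s\ge4^{1/3}/3>\frac12$. This proves the first claim.

Let $b=\chi(u)$ and $\tau=1-(u/(u+\gamma))^\nu$. By Bernoulli's inequality, $\tau\le\nu\gamma/(u+\gamma)$. Therefore

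$$\kappa\tau^{q-2}\ge p^{1-s}s\gamma(u+\gamma)^{s-1}\ge\chi(u+\gamma)-\chi(u).$$

Both inequalities are tight up to a factor $1+O(1/u)$.

If $u=0$, then $\tau=1=\tau(0)$, and the required inequality follows. Let $u>0$. The function $b(1-t)^{-q}$ increases in $t$, the function $b+\kappa t^{q-2}$ decreases, and they meet at the value $\mathcal S(b)$. So $\mathcal S(b)$ lies between their values at $t=\tau$. The first value is $\chi(u+\gamma)$. The second is at least $\chi(u+\gamma)$ and equals $\chi(u+\gamma+O(1/u))$. □
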